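\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\tO}{\widetilde{O}}
\newenvironment{algo}[1]
 {\par\medskip\noindent\begin{minipage}{\textwidth}\rule{\linewidth}{.5pt}\par\textbf{#1}\par\smallskip}
 {\rule{\linewidth}{.5pt}\end{minipage}\par\medskip}

\title{Fixed Share Meets Markov Games \\ (no-regret self-play without a shared coin)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

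\begin{abstract}
Decentralized self-play is known to give small regret in normal-form games. Erez et al.\ asked whether the same holds in general-sum Markov games. Their positive answer turned out to need an unproved condition on the iterates, and the best unconditional bound requires a number of episodes exponential in the horizon. We answer the question with polynomial bounds. In their model we obtain swap regret $\tO(T^{2/3})$, with polynomial dependence on all parameters of the game, by an efficient algorithm that uses neither messages nor shared randomness. With bandit feedback we obtain $\tO(T^{6/7})$, with no reachability assumption. The main step is that players who start fixed share at private random times end with a last iterate whose law is an approximate correlated equilibrium.
\end{abstract}

\section{Introduction}

In a Markov game, $m$ players move together through $H$ layers of states. Their joint action determines their losses and the next state. The game is repeated for $T$ episodes, and each player chooses a Markov policy before each episode. The regret of a player is what it would have saved by using the best fixed Markov policy, or more generally the best fixed rule for swapping its actions at each state. Against arbitrary opponents, keeping this regret small is intractable~\cite{LWJ}. Erez, Lancewicki, Sherman, Koren, and Mansour~\cite{Erez} therefore asked for an efficient decentralized algorithm that guarantees sublinear regret when all players use it.

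The conference version of~\cite{Erez} announced such an algorithm, but Gatmiry and Golowich found an error in the proof (see the addendum in~\cite{Erez}). The corrected bound is proportional to the inverse of the smallest probability met during the run, and may be linear in $T$. The difficulty is that the regret is a sum of weighted regrets, one per state. The weights are the probabilities of reaching the state under the deviation, and they change whenever the opponents do. Yorulmaz, Aydin, and Ba\c{s}ar~\cite{YAB} keep them stable by making each layer learn much more slowly than the next. This gives regret $T^{1-\Theta(1/H)}$, which takes exponentially many episodes in $H$ to become useful. Their bound also covers history-dependent deviations, for which polynomial guarantees are impossible under standard complexity assumptions~\cite{FGK}. That impossibility does not apply to the deviations of~\cite{Erez}. Another line of work learns correlated equilibria of Markov games in polynomial time~\cite{JLWY,SMB,DGZ,CLWZ}. These equilibria are executed with shared randomness, and the guarantees concern the output and not the regret of the policies played.

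In this paper we give polynomial regret bounds for players who toss only private coins. With $S$ states and $A$ actions per player, the swap regret is $\tO(mAH^{7/3}S^{2/3}T^{2/3})$ in the model of~\cite{Erez}. It is $\tO(\mathrm{poly}(m,A,H,S)\,T^{6/7})$ when each player sees only its own trajectory. To our knowledge these are the first unconditional bounds for this problem whose exponent does not deteriorate with $H$. We rely on the idea of Cesa-Bianchi, Gaillard, Lugosi, and Stoltz~\cite{CGLS} that fixed share~\cite{HW} controls the regret under every weighting of the rounds at once, paying only for the increases of the weights. Rather than apply this to the probabilities of reaching a state, we apply it to the law of the times at which the players start learning. Delaying all starts by one step delays the whole trajectory by one step. Hence, if the starts are random, the expected regret of the \emph{last} iterate is a weighted regret, with weights that no player knows. This lets the players draw independent samples from a correlated equilibrium at every state, and backward induction does the rest.

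\section{Preliminaries}
\label{sec:prelim}

Write $[n]=\{1,\dots,n\}$. There are $m\ge2$ players, each with action set $[A]$, where $A\ge2$. The set $\cS$ of $S$ states is divided into nonempty layers $\cS_1=\{s_1\},\cS_2,\dots,\cS_H$, and $\cS_{H+1}=\emptyset$. If the joint action $\ba$ is taken at $s\in\cS_h$, player $i$ loses $\ell^i(s,\ba)\in[0,1]$. The game then moves to $s'\in\cS_{h+1}$ with probability $P(s'\mid s,\ba)$, or ends if $h=H$.

A policy $\pi^i$ assigns a distribution $\pi^i(s)$ over $[A]$ to each state. Under a profile $\pi=(\pi^1,\dots,\pi^m)$ all actions are drawn independently. We denote by $V^{i,\pi}(s)$ the expected total loss of player $i$ from $s$ onward, and by $Q^{i,\pi}(s,a)$ the same quantity when $i$ takes action $a$ at $s$. The protocol of~\cite{Erez} is as follows.

\medskip\noindent
\textbf{Self-play in a Markov game.} In each episode $t=1,\dots,T$, \\
\indent 1. Each player $i$ privately picks a policy $\pi^i_t$; \\
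\indent 2. Player $i$ is charged $V^{i,\pi_t}(s_1)$; \\
\indent 3. Player $i$ observes $Q^{i,\pi_t}(s,a)$ for all $s$ and $a$.
\medskip

The players know $m$, $A$, $T$, the layers, and their own index. They do not know the losses or the transitions. Two other forms of step~3 are treated in Section~\ref{sec:appl}.

Given a player $i$ and a map $\phi:\cS\times[A]\to[A]$, let $\phi\diamond\pi$ be the profile in which $i$ plays $\phi(s,a)$ whenever $\pi^i$ draws $a$ at $s$. The gain of this deviation and the swap regret are
\[
G^i_\phi(\pi)=V^{i,\pi}(s_1)-V^{i,\phi\diamond\pi}(s_1)\in[-H,H]
\qquad\text{and}\qquad
R_T=\max_{i,\phi}\sum_{t=1}^T G^i_\phi(\pi_t)\,.
\]
The swap regret bounds the regret against every fixed Markov policy. The notation $\tO$ hides factors polylogarithmic in all parameters. We count operations on real numbers at unit cost.

Our basic tool works in a one-shot game with losses $c^i:[A]^m\to[0,1]$. For mixed actions $\bx=(x^1,\dots,x^m)$, let $g^i(\bx)\in[0,1]^A$ list the expected losses of the actions of $i$ against the other components of $\bx$. For $\psi:[A]\to[A]$, the instantaneous regret is
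\[
r^i_\psi(\bx)=\sum_{a}x^i_a\bigl(g^i_a(\bx)-g^i_{\psi(a)}(\bx)\bigr)\,.
\]
In a \emph{query}, each player submits $x^i$ and receives a vector $\wh g^{\,i}\in[0,1]^A$. Queries are \emph{$\rho$-accurate} if, given the past, the joint law of the answers depends only on $\bx$, and the error $\max_i\|\wh g^{\,i}-g^i(\bx)\|_\infty$ has mean at most $\rho$. Only bandit feedback will require $\rho>0$.

Algorithm~1 runs one copy of fixed share per action and combines the copies through a stationary distribution, as in Blum and Mansour~\cite{BM}. Its inner loop anticipates the coming loss vector, a device taken from~\cite{Nem,PSS}. The new ingredient is the starting time $\tau^i$.

\begin{algo}{Algorithm 1: Fixed share with a late start (player $i$).}
\textbf{Parameters:} length $L\ge1$ and starting time $\tau^i\in[L]$. \\
\textbf{Initialization:} $\eta=1/(4mA)$, \ $\alpha=1/(L+1)$, \ $K=\lceil\log_2L\rceil+2$, \ $M_1(a,b)=1/A$ for $a,b\in[A]$. \\
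\textbf{For} each step $n=1,\dots,L$:
\begin{enumerate}
\item Let $x_{(1)}$ be uniform. For $k=1,\dots,K$, submit $x_{(k)}$, receive $\wh g_{(k)}$, form the row-stochastic matrix
\[
W_{(k)}(a,b)\ \propto\ M_n(a,b)\exp\bigl(-\eta\,x_{(k),a}\,\wh g_{(k),b}\bigr)\,,
\]
and let $x_{(k+1)}$ be its stationary distribution.
\item Set $x^i_n=x_{(K)}$ and $\wh g^{\,i}_n=\wh g_{(K)}$.
\item If $n\ge\tau^i$, set $M_{n+1}(a,b)=(1-\alpha)W_{(K)}(a,b)+\alpha/A$. Otherwise set $M_{n+1}=M_n$.
\end{enumerate}
\textbf{Output:} $x^i_L$ and $\wh g^{\,i}_L$. \par
\end{algo}

\begin{lemma}
\label{lem:step}
Suppose all players run Algorithm~1 with fixed starting times and $\rho$-accurate queries. Fix a player $i$ and a map $\psi$, and let $\Phi_n=-\sum_a\ln M_n(a,\psi(a))$ for the matrices of this player. Then, for $\tau^i\le n\le L$,
\[
\E\,r^i_\psi(\bx_n)\le 4mA\;\E[\Phi_n-\Phi_{n+1}]+\frac{4mA^2+1}{L}+4\rho\,.
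\]
\end{lemma}

\begin{proof}
We first show that the inner loop of step $n$ contracts. Let $e_k$ be the largest value of $\|x_{(k+1)}-x_{(k)}\|_1$ among the players, and let $\rho_k$ be the error of the $k$-th query. Let $k\ge2$. Between iterations $k-1$ and $k$, each mixed action moves by at most $e_{k-1}/2$ in total variation. Each entry of $\wh g$ thus moves by at most $(m-1)e_{k-1}/2+\rho_{k-1}+\rho_k$, and each product $x_a\wh g_b$ by at most
\[
\Delta=m\,e_{k-1}/2+\rho_{k-1}+\rho_k\,.
\]
Hence each $\ln W(a,b)$ moves by at most $2\eta\Delta$.

As in~\cite{CP}, we now use the Markov chain tree theorem~\cite{AT}. It states that the stationary probability of $a$ is proportional to the sum, over the spanning trees directed toward $a$, of the product of the $A-1$ transition probabilities on the edges. So the logarithm of each stationary probability moves by at most $4A\eta\Delta=\Delta/m$. The inequality $|p-q|\le\frac{p+q}{2}|\ln p-\ln q|$ then gives $e_k\le\Delta/m$. Since $m\ge2$, we get $\E e_k\le\E e_{k-1}/2+\rho$. As $e_1\le2$,
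\begin{equation}
\label{eq:contr}
\E\,e_K\le 2^{2-K}+2\rho\le 1/L+2\rho\,.
\end{equation}

Now write $x$, $\wh g$, $W$, $x'$ for the quantities $x_{(K)}$, $\wh g_{(K)}$, $W_{(K)}$, $x_{(K+1)}$ of player $i$. If $Z_a$ is the normalizer of row $a$, then $\ln\bigl(W(a,b)/M_n(a,b)\bigr)=-\eta x_a\wh g_b-\ln Z_a$. The mean of this quantity under $b\sim W(a,\cdot)$ is a Kullback--Leibler divergence, so $-\ln Z_a\ge\eta x_a(W\wh g)_a$. Taking $b=\psi(a)$ and summing over $a$ gives
\[
\eta\Bigl(x^\top W\wh g-\sum_a x_a\wh g_{\psi(a)}\Bigr)
\le\sum_a\ln\frac{W(a,\psi(a))}{M_n(a,\psi(a))}
\le\Phi_n-\Phi_{n+1}+\frac{A}{L}\,.
\]
The last step uses $W\le(1+1/L)M_{n+1}$ entrywise, which holds because $n\ge\tau^i$. Since $x'$ is stationary for $W$,
\[
x^\top\wh g-x^\top W\wh g=(x-x')^\top(\wh g-W\wh g)\le e_K\,.
\]
Finally, replacing $\wh g$ by $g^i(\bx_n)$ changes the regret by at most $2\rho_K$. We add these bounds, take expectations, and use~\eqref{eq:contr}.
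\end{proof}

\section{Regret under unknown weights}

The potential in Lemma~\ref{lem:step} is bounded, thanks to the sharing step. The argument of~\cite[Theorem~2]{CGLS} therefore applies, and bounds the regret under weights that play no role in the algorithm.

\begin{theorem}
\label{th:weights}
In the setting of Lemma~\ref{lem:step}, let $\beta_0,\beta_1,\dots,\beta_L$ be nonnegative numbers with $\beta_n=0$ for $n<\tau^i$. Then
\[
\sum_{n=1}^L\beta_n\,\E\,r^i_\psi(\bx_n)
\le 4mA^2\ln(2AL)\sum_{n=1}^L(\beta_n-\beta_{n-1})_+
+\Bigl(\frac{4mA^2+1}{L}+4\rho\Bigr)\sum_{n=1}^L\beta_n\,.
\]
\end{theorem}

\begin{proof}
All entries of $M_n$ are at least $\alpha/A\ge1/(2AL)$, so $0\le\Phi_n\le A\ln(2AL)$. As $\beta_0=0$,
\[
\sum_{n=1}^L\beta_n(\Phi_n-\Phi_{n+1})
=\sum_{n=1}^L(\beta_n-\beta_{n-1})\Phi_n-\beta_L\Phi_{L+1}
\le A\ln(2AL)\sum_{n=1}^L(\beta_n-\beta_{n-1})_+\,.
\]
It remains to multiply the bound of Lemma~\ref{lem:step} by $\beta_n$ and to sum.
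\end{proof}

\section{Random starting times}
\label{sec:start}

With a shared coin, the players could sample a correlated equilibrium by picking a common random step of a no-regret trajectory. Private random starts have the same effect.

\begin{theorem}
\label{th:last}
Suppose each player draws $\tau^i$ uniformly from $[L]$, independently of the others, and runs Algorithm~1 with $\rho$-accurate queries. Then, for all $i$ and $\psi$,
\[
\E\,r^i_\psi(\bx_L)\le\eps_L\,,\qquad\text{where}\quad \eps_L=\frac{6m^2A^2\ln(2AL)}{L}+4\rho\,.
\]
\end{theorem}

Thus, if each player draws an action from its own output, the law of the joint action is an $\eps_L$-correlated equilibrium. The coins matter here. For deterministic players with exact queries, the same inequality would make $\bx_L$ an approximate Nash equilibrium, which is PPAD-hard to find at inverse polynomial accuracy~\cite{CDT}.

\begin{proof}
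Let $u$ be the law of $\tau=(\tau^1,\dots,\tau^m)$, extended by zero outside $[L]^m$, and let $\one=(1,\dots,1)$. Each $\tau\in[L]^m$ is uniquely of the form $\theta+d\one$, with $\min_j\theta^j=1$ and $0\le d<L$. Under $\tau$, no matrix changes during the first $d$ steps. From then on the process has the same law as one begun with starting times $\theta$. So $\bx_L$ under $\tau$ is distributed as $\bx_{L-d}$ under $\theta$, and
\[
\E\,r^i_\psi(\bx_L)=\sum_\theta\sum_{n=1}^L\beta^\theta_n\;\E_\theta\,r^i_\psi(\bx_n)\,,
\qquad\text{where}\quad\beta^\theta_n=u\bigl(\theta+(L-n)\one\bigr)\,.
\]
If $n<\theta^i$ then $\theta^i+L-n>L$, so $\beta^\theta_n=0$. Theorem~\ref{th:weights} therefore applies to each inner sum. The weights add up to $1$, and their increases add up to
\begin{equation}
\label{eq:var}
\sum_\theta\sum_{n=1}^L\bigl(\beta^\theta_n-\beta^\theta_{n-1}\bigr)_+
=\sum_{\tau\in[L]^m}\bigl(u(\tau)-u(\tau+\one)\bigr)_+\,.
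\end{equation}
For the uniform law, \eqref{eq:var} is the probability that some $\tau^j$ equals $L$, which is at most $m/L$. We conclude with $4mA^2+1\le2m^2A^2\ln(2AL)$.
\end{proof}

\section{From one state to the whole game}
\label{sec:table}

A \emph{table} is a list of profiles $\sigma_1,\dots,\sigma_N$, of which each player stores only its own components. Its \emph{gap} is $\max_{i,\phi}\frac1N\sum_{j}G^i_\phi(\sigma_j)$. The players can cycle through a table just by counting episodes. If the gap is at most $\eps$, doing so for $T'$ episodes adds at most $\eps T'+HN$ to the regret.

Algorithm~2 builds a table. It combines backward induction over stage games (see, e.g.,~\cite{DGZ}) with the sparsification of equilibria by sampling~\cite{BBP}. Theorem~\ref{th:last} supplies the samples.

\begin{algo}{Algorithm 2: Building a table (player $i$).}
\textbf{Parameters:} length $L$ and table size $N$. \\
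\textbf{For} $h=H,\dots,1$ and each $s\in\cS_h$:
\begin{enumerate}
\item Run Algorithm~1 a total of $2N$ times, with fresh uniform starting times, in the stage game
\[
c^i_s(\ba)=\frac1H\Bigl(\ell^i(s,\ba)+\sum_{s'\in\cS_{h+1}}P(s'\mid s,\ba)\,\wh V^i(s')\Bigr)\,.
\]
\item Let $\wh V^i(s)$ be the average of $H\,(x^i_L)^\top\wh g^{\,i}_L$ over the first $N$ runs, truncated at $H-h+1$.
\item For $j\in[N]$, let $\sigma^i_j(s)$ be the output $x^i_L$ of run $N+j$.
\end{enumerate}
\end{algo}

The truncation keeps the stage losses in $[0,1]$. The stage games are accessed only through queries, which Section~\ref{sec:appl} implements by playing episodes.

\begin{theorem}
\label{th:table}
Let $\eps\in(0,H]$, $\delta\in(0,1)$, and $C=m^2A^3H^5S$. There are
\[
L=\tO\bigl(m^2A^2H^2/\eps\bigr)\qquad\text{and}\qquad N=\tO\bigl(AH^3S/\eps^2\bigr)
\]
such that, if queries are $\rho$-accurate with $\rho\le\eps/(18H^2)$, the table built by Algorithm~2 has gap at most $\eps$ with probability at least $1-\delta$. The number of queries per state is $2NLK=\tO(C/\eps^3)$.
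\end{theorem}

\begin{proof}
Let $\mu_s$ be the law of the output $\bx_L$ of one run at $s$. It is determined by the estimates $\wh V$ of the next layer. Let $g^i_s$ denote the loss vectors of the stage game at $s$, and put
\[
y^i(s)=H\,\E_{\bx\sim\mu_s}\bigl[(x^i)^\top g^i_s(\bx)\bigr]\in[0,H-h+1]\qquad\text{for } s\in\cS_h\,.
\]
Given the runs at later layers, the terms averaged in step~2 are i.i.d.\ in $[0,H]$, with mean within $H\rho$ of $y^i(s)$. Truncation can only reduce the distance to $y^i(s)$. By Hoeffding's inequality, with probability at least $1-\delta/2$,
\begin{equation}
\label{eq:est}
\bigl|\wh V^i(s)-y^i(s)\bigr|\le H\kappa\quad\text{for all $i$ and $s$,}
\qquad\text{where}\quad\kappa=\rho+\sqrt{\frac{\ln(4mS/\delta)}{2N}}\,.
\end{equation}

We condition on the first $N$ runs at every state, and assume~\eqref{eq:est}. This fixes all the laws $\mu_s$. The remaining runs influence no estimate. Hence $\sigma_1,\dots,\sigma_N$ are conditionally independent copies of a random profile $\sigma$ whose components $\sigma(s)\sim\mu_s$ are independent.

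Fix $i$ and $\phi$, and let $U_\phi(s)=\E\,V^{i,\phi\diamond\sigma}(s)$. The values at layer $h+1$ are independent of the components of $\sigma$ at layer $h$. Thus, for $s\in\cS_h$,
\begin{equation}
\label{eq:bell}
U_\phi(s)=\E\Bigl[\ell^i(s,\ba)+\sum_{s'\in\cS_{h+1}}P(s'\mid s,\ba)\,U_\phi(s')\Bigr]\,.
\end{equation}
Here $\ba$ is obtained by drawing $\bx\sim\mu_s$, drawing actions from $\bx$, and applying $\phi(s,\cdot)$ to the action of $i$. With $\wh V^i$ in place of $U_\phi$, the right-hand side of~\eqref{eq:bell} equals
\[
y^i(s)-H\,\E_{\bx\sim\mu_s}\,r^i_{\phi(s,\cdot)}(\bx)\,.
\]
By Theorem~\ref{th:last} and~\eqref{eq:est}, this is at least $\wh V^i(s)-H(\kappa+\eps_L)$. For the identity map it is at most $\wh V^i(s)+H\kappa$. Backward induction on $h$ gives, for $s\in\cS_h$,
\[
U_\phi(s)\ge\wh V^i(s)-(H-h+1)H(\kappa+\eps_L)
\qquad\text{and}\qquad
U_{\mathrm{id}}(s)\le\wh V^i(s)+(H-h+1)H\kappa\,.
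\]
Therefore
\begin{equation}
\label{eq:mean}
\E\,G^i_\phi(\sigma)=U_{\mathrm{id}}(s_1)-U_\phi(s_1)\le H^2(2\kappa+\eps_L)\,.
\end{equation}

There are $mA^{SA}$ pairs $(i,\phi)$. We apply Hoeffding's inequality to $G^i_\phi(\sigma_1),\dots,G^i_\phi(\sigma_N)$ for each pair. With overall probability at least $1-\delta$, the gap is at most
\[
\frac{6m^2A^2H^2\ln(2AL)}{L}+6H^2\rho
+H^2\sqrt{\frac{2\ln(4mS/\delta)}{N}}
+H\sqrt{\frac{2SA\ln A+2\ln(2m/\delta)}{N}}\,.
\]
The second term is at most $\eps/3$. We choose the least $L$ making the first term at most $\eps/3$, and the least $N$ making the sum of the last two at most $\eps/3$. Since $H\le S$, these have the stated orders.
\end{proof}

\section{Applications}
\label{sec:appl}

We now turn Theorem~\ref{th:table} into regret bounds under three kinds of feedback. In each case a player needs polynomial time and memory, sends no message, and tosses only its own coins. Whenever a tuning below gives $\eps\ge H$, the claimed bound follows from $R_T\le HT$.

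\paragraph{One-step feedback} is the simplest case. After each episode, player $i$ sees the expected loss and the law of the next state for each pair $(s,a)$, under the current policies of its opponents. One episode then answers one exact query at every state of a layer.

\begin{corollary}
\label{cor:onestep}
With one-step feedback, the players can ensure that, with probability at least $1-\delta$,
\[
R_T=\tO\bigl((m^2A^3H^7S)^{1/4}\,T^{3/4}\bigr)\,.
\]
\end{corollary}

\begin{proof}
They build a table in $\tO(HC/\eps^3)$ episodes and then cycle through it. The regret is at most $\tO(H^2C/\eps^3)+\eps T$. Take $\eps=(H^2C/T)^{1/4}$.
\end{proof}

\paragraph{State-action values} are the feedback of Section~\ref{sec:prelim}, for which the question was posed in~\cite{Erez}. They refer to the current profile, whereas our queries refer to the estimates $\wh V^i$. Linear interpolation bridges this difference. A second interpolation lets the players build a new table while they use the old one.

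\begin{theorem}
\label{th:main}
In the protocol of Section~\ref{sec:prelim}, there is a polynomial-time algorithm using only private coins such that, in every Markov game in which all players run it, with probability at least $1-\delta$,
\[
R_T=\tO\bigl(mAH^{7/3}S^{2/3}\,T^{2/3}\bigr)\,.
\]
\end{theorem}

\begin{proof}
\emph{Answering queries.}
At the outset each player draws $S$ policies, choosing every mixed action independently and uniformly from the simplex. This defines profiles $\nu_1,\dots,\nu_S$. Fix a player $i$. For $2\le h\le H+1$, let
\[
w_h(\pi)=\bigl(1,\,(V^{i,\pi}(s))_{s\in\cS_h}\bigr)\,,
\]
and let $E_h$ be the linear span of these vectors over all profiles $\pi$. Its dimension is at most $S$.

Almost surely, $w_h(\nu_1),\dots,w_h(\nu_S)$ span $E_h$. Indeed, suppose the first $j$ of them do not. Then some linear form vanishes on them but not on $E_h$. Its composition with $w_h$ is a nonzero polynomial function of the profile, so it is almost surely nonzero at $\nu_{j+1}$, and the span grows.

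Suppose that $\bigl(1,(\wh V^i(s))_{s\in\cS_{h+1}}\bigr)\in E_{h+1}$, which is trivial for $h=H$. Write this vector as $\sum_j b_j\,w_{h+1}(\nu_j)$. Given queries $\bx=(\bx_s)_{s\in\cS_h}$, let $\nu_j[\bx]$ be the profile equal to $\bx$ on layer $h$ and to $\nu_j$ elsewhere. Since $\sum_jb_j=1$, the Bellman equation gives
\begin{equation}
\label{eq:interp}
H\,g^i_s(\bx_s)=\sum_{j=1}^S b_j\,Q^{i,\nu_j[\bx]}(s,\cdot)\qquad\text{for all } s\in\cS_h\,.
\end{equation}
Player $i$ can compute $w_{h+1}(\nu_j)$ from $Q^{i,\nu_j[\bx]}$ and its own policy. It then finds coefficients $b_j$ by solving a linear system. So the values of $S$ profiles answer one exact query at every state of the layer, for all players at once.

Taking the inner product of~\eqref{eq:interp} with $x^i_s$ shows that
\[
\bigl(1,\,(H\,(x^i_s)^\top g^i_s(\bx_s))_{s\in\cS_h}\bigr)=\sum_j b_j\,w_h(\nu_j[\bx])\in E_h\qquad\text{for } h\ge2\,.
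\]
With exact queries the truncation in Algorithm~2 is inactive. Hence $\bigl(1,(\wh V^i(s))_{s\in\cS_h}\bigr)$ is an average of such vectors and lies in $E_h$. By induction, the supposition holds at every layer.

\emph{Evaluating one profile while playing another.}
Let $\sigma$ and $\pi$ be profiles. Let $\pi_\lambda=(1-\lambda)\sigma+\lambda\pi$, where each player mixes its own two policies state by state. Each $Q^{i,\pi_\lambda}(s,a)$ is a polynomial in $\lambda$ of degree less than $mH$. The players play $\pi_\lambda$ for $\lambda=k/(m^2H^2T)$, $k=1,\dots,mH$, and extrapolate to $\lambda=1$. This gives them $Q^{i,\pi}$.

An episode involves $mH$ draws of an action. With or without a deviation, an episode under $\pi_\lambda$ can thus be coupled with one under $\sigma$ so that they differ with probability at most $mH\lambda\le1/T$. Therefore
\begin{equation}
\label{eq:pert}
G^i_\phi(\pi_\lambda)\le G^i_\phi(\sigma)+2H/T\,.
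\end{equation}

\emph{The schedule.}
By the two steps above, Algorithm~2 takes $mH\cdot S\cdot H\cdot2NLK$ episodes. We tune it by Theorem~\ref{th:table} with failure probability $\delta/T$. There is then a number $\Gamma\ge8$, with $\Gamma=\tO(m^3A^3H^7S^2)$, such that for all $\eps\in[1/T,H]$ the construction takes at most $\Gamma/\eps^3$ episodes and $mH^2N\le\Gamma/\eps^2$.

Let $\eps=(\Gamma/T)^{1/3}<H$ and $\gamma_e=2^{-e}H$. Let $J$ be the first index with $\gamma_J\le\eps$, so that $\gamma_J>\eps/2\ge1/T$. Table~$0$ consists of the uniform profile, and its gap is at most $\gamma_0=H$. In epoch $e=1,\dots,J$, the players build table $e$ with target gap $\gamma_e$. For the successive evaluations they let $\sigma$ cycle through table $e-1$. After epoch $J$ they cycle through table $J$.

At most $T$ epochs are begun, so with probability at least $1-\delta$ all tables meet their targets. By~\eqref{eq:pert}, the perturbations cost at most $2H$ in total. Apart from this, the complete passes made in epoch $e$ cost at most $\gamma_{e-1}\Gamma/\gamma_e^3=2\Gamma/\gamma_e^2$. The complete passes through table $J$ cost at most $\eps T$. Each table $e$ has at most one incomplete pass, which costs at most $\Gamma/\gamma_e^2$. Altogether,
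\[
R_T\le2H+\eps T+3\sum_{e=0}^J\frac{\Gamma}{\gamma_e^2}
\le2H+\eps T+\frac{16\,\Gamma}{\eps^2}=2H+17\,\Gamma^{1/3}T^{2/3}\,.\qedhere
\]
\end{proof}

Both interpolations use the exactness of the feedback, and they may be ill-conditioned. The next result shows that polynomial bounds do not depend on such precision.

\paragraph{Bandit feedback} means that player $i$ sees only the states visited in the episode, its own actions, and its own losses. The regret $R_T$ is defined as before. Some states may be hard or impossible to reach, and we make no assumption about this.

\begin{theorem}
\label{th:bandit}
With bandit feedback, there is a polynomial-time algorithm using only private coins such that, in every Markov game in which all players run it,
\[
\E\,R_T=\tO\bigl((m^3A^4H^{11}S^4)^{1/7}\,T^{6/7}\bigr)\,.
\]
\end{theorem}

The proof, given in the appendix, answers the queries by sampling and treats rarely visited states optimistically. We do not claim that the exponents in this section are optimal.

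\section{Refinements and extensions}

We close with two variations, one on the law of the starting times and one on the need for coins.

\subsection{Smoother starting times}

Theorem~\ref{th:weights} allows arbitrary weights, so the proof of Theorem~\ref{th:last} works for any law of the starting times. All that matters is~\eqref{eq:var}, the total variation distance between this law and its shift. Let each player draw $\tau^i$ from
\[
q(n)=\frac{2}{L+1}\sin^2(n\omega)\,,\qquad n\in[L]\,,\qquad\text{where}\quad\omega=\frac{\pi}{L+1}\,.
\]
Then $\sum_{n<L}\sqrt{q(n)q(n+1)}=\cos\omega$, so the Hellinger affinity between $u$ and its shift is $\cos^m\omega$. It follows that~\eqref{eq:var} is at most $\sqrt{1-\cos^{2m}\omega}\le\sqrt m\,\omega$. Up to constants, this replaces $m^2$ by $m^{3/2}$ in Theorems~\ref{th:last} and~\ref{th:table}.

\subsection{Deterministic players}

Without any coins we obtain a quasi-polynomial bound. We use the generator of Nisan~\cite{Nis}. For $L$ a power of two, $H\ge2$, and $\gamma\in(0,1)$, it gives an explicit list of $(LwH/\gamma)^{O(\log H)}$ vectors in $[L]^H$ with the following property. Every width-$w$ branching program that reads the $H$ coordinates once, in order, accepts a fraction of the list that is within $\gamma$ of the fraction of $[L]^H$ that it accepts.

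\begin{corollary}
Let $H\ge2$ and $\eps\in(0,1)$. With one-step feedback, deterministic players can ensure $R_T\le\eps T$ for all $T\ge(mAHS/\eps)^{O(\log H)}$.
\end{corollary}

\begin{proof}
In Algorithm~2, make a single run at each state, with all starting times equal to $1$. Let $\wh V^i(s)$ be the average of $H(x^i_n)^\top\wh g^{\,i}_n$ over the $L$ steps. By Theorem~\ref{th:weights} with $\beta_1=\dots=\beta_L=1/L$, the uniform law on the iterates has expected regret at most $\eps_L$. For $\mathbf n\in[L]^H$, let $\sigma_{\mathbf n}$ use iterate $n_h$ at every state of layer $h$. The derivation of~\eqref{eq:mean} needs independence only across layers. So it holds for uniform $\mathbf n$, with $\kappa=0$.

Consider the procedure that picks a layer uniformly, simulates $\phi\diamond\sigma_{\mathbf n}$ up to that layer, and accepts with probability equal to the loss of $i$ there. It accepts with probability $V^{i,\phi\diamond\sigma_{\mathbf n}}(s_1)/H$. Once its random choices are fixed, it is a branching program in $\mathbf n$ of width $S+2$. Hence the table indexed by Nisan's list has gap at most $H^2\eps_L+2H\gamma$. We choose $L$ and $1/\gamma$, both polynomial in $mAH/\eps$, to make this at most $\eps/2$. The construction and the last incomplete pass cost at most $\eps T/2$ for $T$ as stated.
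\end{proof}

\appendix

\section{Proof of Theorem~\ref{th:bandit}}

We follow the optimistic exploration of~\cite{BT}, and reuse earlier policies to reach states as in~\cite{DGZ}. Fix $\eps\in(0,H]$ and set
\[
\delta=\frac{1}{T(S+1)}\,,\qquad
\gamma=\frac{\eps}{HS}\,,\qquad
\rho=\frac{\eps}{18H^2}\,,\qquad
n_0=\Bigl\lceil\frac{\ln(2mA)}{2\rho^2}\Bigr\rceil\,.
\]
Take $L$ and $N$ from Theorem~\ref{th:table}. Let $n_1$ be the least multiple of $N$ that is at least $\ln(2S/\delta)/(2\gamma^2)$. For a table, let $p(s)$ be the probability of visiting $s$, averaged over its $N$ profiles. The table is a \emph{guide} to $s$ if $p(s)\ge\gamma$.

\paragraph{The algorithm.}
The players maintain a set $\cK$ of known states, initially empty, and a stored table for each known state. Consider the \emph{stopped game}, in which the episode ends with no further loss upon reaching a state outside $\cK$. The players repeat the following phase.
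\begin{enumerate}
\item Run Algorithm~2 on the stopped game, one state at a time. At states outside $\cK$, set $\wh V^i=0$ and let the table play uniformly.
\item Cycle through the new table for $n_1$ episodes. Add to $\cK$ every new state visited in at least $2\gamma n_1$ of them, and store the table for that state.
\item If no state was added, cycle through the table in all remaining episodes.
\end{enumerate}
There are at most $S+1$ phases.

A query $\bx$ at $s\in\cK$ is answered as follows. The players go through the pairs $(i,a)$ in a fixed order. For each pair they cycle through the table stored for $s$, resuming where they last stopped, until $s$ has been visited $n_0$ times. At $s$ itself, player $i$ plays $a$ and the others play their components of $\bx$. Player $i$ sets $\wh g^{\,i}_a$ to the average of $(\ell^i(s,\ba)+\wh V^i(s'))/H$ over these visits. Here $s'$ is the next state, and the second term is zero at the last layer. All players see the visited states, so they agree on $\cK$ and on this schedule.

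\paragraph{Accuracy.}
The $n_0$ samples for $(i,a)$ are i.i.d.\ in $[0,1]$, and their mean is entry $a$ of $g^i_s(\bx)$. In a given stage game, the joint law of all samples given the past depends only on $\bx$. By the maximal inequality for sub-Gaussian variables, the mean error of a query is at most $\sqrt{\ln(2mA)/(2n_0)}\le\rho$. The proof of Theorem~\ref{th:table} applies to the stopped game, in which all values vanish outside $\cK$. So the new table has gap at most $\eps$ in the stopped game, except with probability $\delta$.

By Hoeffding's inequality, all frequencies in step~2 are within $\gamma$ of the numbers $p(s)$, again except with probability $\delta$. Call either exception a \emph{failure}. A failure ever occurs with probability at most $2/T$, which contributes at most $2H$ to $\E R_T$. Until the first failure, every stored table is a guide to its state.

\paragraph{The last table.}
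Let $V_{\cK}$ denote values in the stopped game. Losses are nonnegative, so every profile $\pi$ satisfies
\[
V^{i,\pi}_{\cK}(s_1)\le V^{i,\pi}(s_1)\le V^{i,\pi}_{\cK}(s_1)+H\sum_{s\notin\cK}\mathbb P_\pi(\text{$s$ is visited})\,.
\]
We apply the left inequality to $\phi\diamond\sigma_j$ and the right one to $\sigma_j$. Without failures, the table used in step~3 has $p(s)\le3\gamma$ for all $s\notin\cK$. Its gap in the true game is therefore at most $\eps+3HS\gamma=4\eps$. Step~3 thus costs at most $4\eps T+HN$.

\paragraph{The length of the phases.}
In one phase, each known state must be visited
\[
n_2=2NLK\cdot mA\,n_0=\tO\bigl(mAH^4C/\eps^5\bigr)
\]
times. Changing the play at $s$ does not change the probability of reaching $s$. So the passes through a guide yield i.i.d.\ numbers of visits, each at most $N$ and with mean at least $\gamma N$. By Wald's identity, collecting $n_2$ visits takes at most $(n_2+N)/\gamma$ episodes in expectation. The phases begun before any failure therefore spend in steps~1 and~2 an expected number of episodes at most
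\[
(S+1)\Bigl(\frac{S(n_2+N)}{\gamma}+n_1\Bigr)=\tO\bigl(m^3A^4H^{10}S^4/\eps^6\bigr)\,.
\]
Each of these episodes costs at most $H$. Hence
\[
\E\,R_T\le\tO\bigl(m^3A^4H^{11}S^4/\eps^6\bigr)+4\eps T+HN+2H\,,
\]
and the choice $\eps=(m^3A^4H^{11}S^4/T)^{1/7}$ proves the theorem. \hfill$\square$

\end{document}
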